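# The rate of approximation for radial function manifolds with centers in a prescribed set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study approximation on the unit ball $\mathbb B^d$ by sums of $n$ radial functions with arbitrary profiles and with centers in a prescribed set $A$. Let $d\geqslant3$ and let $A$ have positive Lebesgue measure. If $A$ is bounded away from the origin, the $L^2$ error of every radial target lies, up to a constant factor, between its errors of polynomial approximation of degrees $Cn$ and $n-1$. Ridge functions need about $n^{d-1}$ terms to do as well. For the Sobolev class $W_p^r$ in $L^q$, where $1\leqslant p<q\leqslant2$ and $s=r-d(1/p-1/q)>0$, we prove an upper bound that is a power of $n$ better than the known ridge rate when $q=2$. We obtain the exact order $n^{-s}$ when $s<\frac d{d-1}(1/p-1/q)$ and $A$ is not dense in the ball. Finally, we show that a published lower bound for centers on the unit sphere fails when $d=2$.

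**Keywords** radial function, prescribed centers, rate of approximation, Sobolev class, ridge function

**MSC(2020):** 41A25, 41A30, 41A63

## 1 Introduction

A radial function with center $a\in\mathbb R^d$ has the form $g(|x-a|^2)$, where $g$ is called its profile. A nonempty set $A\subset\mathbb R^d$ of admissible centers generates the radial function manifold (RFM)

$$\mathcal R_n(A):=\Big\{\sum_{l=1}^n g_l(|x-a_l|^2):\ a_l\in A,\ g_l\in C[0,\infty)\Big\}.$$

It contains every radial basis function network with $n$ units, centers in $A$ and a continuous activation function. A lower bound for the RFM therefore applies to all such networks. For fixed activation functions, see [2]. For the question of which sets of centers give a dense span, see Agranovsky and Quinto [1].

The usual benchmark for RFMs is the manifold $\mathcal M_n$ of sums of $n$ ridge functions $g_l(a_l\cdot x)$. Maiorov [11, 12] proved that both kinds of manifold approximate the Sobolev class $W_2^r$ in $L^2$ with order $n^{-r/(d-1)}$. The ridge theory for $W_p^r$ in $L^q$ with $q\leqslant p$ is treated in [4]. Konovalov, Leviatan and Maiorov [9] showed that, for $r>d(1/p-1/2)$, the $L^2$ deviation from $\mathcal M_n$ of both $W_p^r$ and its radial subclass has order

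$$n^{-\frac{r-d(1/p-1/2)_+}{d-1}}.\tag{1}$$

Their proof rests on a comparison theorem [8], due to Oskolkov [13] in the plane. It says that, for an individual radial target, $n^{d-1}$ ridge functions perform like polynomials of degree comparable to $n$.

Lin, Cao and Xu [10] stated the same order (1) and the same comparison theorem for $\mathcal R_n(\mathbb S^{d-1})$. They concluded that radial and ridge manifolds have the same rate. Their centers lie exactly on the unit sphere, which leads to our question: how much of this conclusion depends on where the centers are allowed to be?

We show that for $d\geqslant3$ the conclusion fails for every set of centers of positive measure. Examples are an arbitrarily thin shell around the sphere and a small ball far from the domain. For such a set bounded away from the origin, the exact $L^2$ order for the radial Sobolev class is (1) with the denominator $d-1$ removed. For the full class with $p<2$, the order (1) improves by a power of $n$. We find the exact order for the full class when the smoothness is below an explicit threshold and $A$ is not dense in the ball. Above that threshold we do not know whether our upper bound is sharp. We also show that the comparison theorem of [10] is false for $d=2$. No result of [10] is used in our proofs.

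There are two main tools. The first moves $K$ centers into $A$ simultaneously, along one algebraic curve of degree $O(K^{1-1/d})$. The second constructs a function of controlled norm that is supported in the ball, has a prescribed radial part, and is orthogonal to all radial functions with $n$ given centers. It requires neither separation between the centers nor bounds on the profiles.

Section 2 contains the notation and these tools. The main results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb B^d)$, where $\mathbb B^d$ is the open unit ball. The space of polynomials of degree at most $n$ is $\mathcal P_n$. A function called radial, with no center specified, is radial about the origin. For $r\in\mathbb N$, let

$$W_p^r:=\Big\{f:\ \sum_{|\mathbf k|=r}\|D^{\mathbf k}f\|_p\leqslant1\Big\},$$

and let $W_p^{*,r}$ be its radial subclass. Put

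$$E(f,U)_q:=\inf_{u\in U}\|f-u\|_q,\qquad E(W,U)_q:=\sup_{f\in W}E(f,U)_q.$$

We set $\mathcal R_0(A):=\{0\}$. For $q<\infty$, the errors of approximation by $\mathcal R_n(A)$ are unchanged if we admit all Borel profiles for which each summand belongs to $L^q(\mathbb B^d)$. This is because continuous functions are dense in $L^q$ of a finite measure on an interval.

The relation $u_n\sim v_n$ means that $u_n/v_n$ lies between two positive constants independent of $n$. The measures $d\theta$ on spheres and $dO$ on $SO(d)$ are the invariant probability measures. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

The first lemma is the case $q=2$ of [9, Theorem 1].

**Lemma 1.** *If $1\leqslant p\leqslant\infty$ and $r>d(1/p-1/2)$, then $E(W_p^{*,r},\mathcal P_n)_2\sim n^{-r+d(1/p-1/2)_+}$.*

The next lemma is a version of Maiorov's inclusion [12] for general sets of centers. The induction through harmonic polynomials is familiar from the density problem [1].

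**Lemma 2.** *If $A$ has positive measure, $N\geqslant1$ and $n\geqslant C(d)N^{d-1}$, then $\mathcal P_N\subset\mathcal R_n(A)$.*

*Proof.* The harmonic polynomials of degree at most $2N$ form a space of dimension at most $C(d)N^{d-1}$. No nonzero polynomial vanishes on $A$. Hence $A$ contains points $a_1,\dots,a_n$ that form a uniqueness set for this space.

Let $\ell$ be a linear functional on $\mathcal P_{2N}$ that annihilates $|x-a_l|^{2j}$ for all $l\leqslant n$ and $0\leqslant j\leqslant N$. It suffices to show that $\ell$ annihilates $\mathcal P_N$. The polynomials $S_j(a):=\ell(|\cdot-a|^{2j})$ vanish at the points $a_l$ and satisfy

$$S_0=0,\qquad \Delta S_j=2j(2j+d-2)S_{j-1}.$$

By induction, $S_j=0$ for $j\leqslant N$. Thus $\ell((|x|^2-2a\cdot x)^j)=0$ for every $a\in\mathbb R^d$. The part of degree $j$ in $a$ gives $\ell((a\cdot x)^j)=0$, and these powers span $\mathcal P_N$. □

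We use the theorems of Bertini and Bézout in the following form (see [6, I.7.7, II.8.18 and III.7.9.1]).

**Lemma 3.** *Let $d\geqslant2$ and $D\geqslant1$. In the space of $(d-1)$-tuples $F$ of complex polynomials of degree at most $D$ on $\mathbb C^d$, there is a nonempty Zariski open set $\mathcal U$ with the following properties. For $F\in\mathcal U$, the zero set $\Gamma_F$ is an irreducible curve on which the Jacobian of $F$ has rank $d-1$. A polynomial of degree at most $m$ with more than $mD^{d-1}$ zeros on $\Gamma_F$ vanishes on all of $\Gamma_F$.*

Our first main tool follows. Passing a variety of low degree through given points is the starting idea of the polynomial method [5]. Here the variety serves to transport centers.

**Lemma 4.** *Let $d\geqslant2$ and let $A\subset\mathbb R^d$ have positive measure. Let $x_1,\dots,x_K\in\mathbb R^d$, and let $g_1,\dots,g_K$ be univariate polynomials of degree at most $N$, where $N,K\geqslant1$. If $n\geqslant C_0(d)NK^{1-1/d}$, then $\sum_{i=1}^Kg_i(|x-x_i|^2)$ is a uniform limit on $\mathbb B^d$ of elements of $\mathcal R_n(A)$.*

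*Proof.* Passing to a subset, we may assume that $A$ is compact. Let $x_0$ be a density point of $A$, fix $\varepsilon>0$, and let $D$ be the least integer with $D^d\geqslant d!(K+1)$. We first find a real $F\in\mathcal U$ that vanishes at real points $x_i'$ with $|x_i'-x_i|<\varepsilon$ for $0\leqslant i\leqslant K$.

The grid $\{1,\dots,D\}^d$ is a uniqueness set for $\mathcal P_{D-1}$, and $\dim\mathcal P_{D-1}\geqslant K+1$. So there are $K+1$ grid points, and a space $V\subset\mathcal P_{D-1}$ spanned by $K+1$ monomials, such that interpolation from $V$ at these points is uniquely solvable. The tuple

$$F_j^0(z):=\prod_{i=1}^D(z_j-i),\qquad 1\leqslant j\leqslant d-1,$$

vanishes on the grid and has Jacobian of rank $d-1$ there. Take $F^*\in\mathcal U$ close to $F^0$. By the implicit function theorem, $F^*$ vanishes on a nearby $(K+1)$-tuple $X^*$ of points of $\mathbb C^d$, at which interpolation from $V$ is still uniquely solvable.

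Let $I_X$ denote componentwise interpolation from $V$ at a tuple $X$. The map $\Psi(X,F):=F-I_XF$ is rational with real coefficients, and its value vanishes on $X$. Moreover $\Psi(X^*,F^*)=F^*\in\mathcal U$. The pairs $(X,F)$ for which $I_X$ is defined and $\Psi(X,F)\in\mathcal U$ therefore form a nonempty Zariski open subset of a complex affine space. Its real points are dense in the corresponding real space. This gives the required $F$ and $x_i'$.

By the rank condition at $x_0'$, the curve $\Gamma_F$ contains a simple real arc $z(t)$, $0\leqslant t\leqslant1$, inside the ball $B(x_0,\varepsilon)$. For each $t$, the set of $y$ with $|y|<2\varepsilon$ and $z(t)+y\in A$ has measure at least $|A\cap B(x_0,\varepsilon)|>0$. By Fubini's theorem, there is a $y$ with $|y|<2\varepsilon$ such that $(\Gamma_F+y)\cap A$ is infinite.

Choose $2ND^{d-1}+1$ distinct points $a_l$ in this intersection. By Lemma 3, a polynomial in $\mathcal P_{2N}$ that vanishes at all $a_l$ also vanishes at each $x_i'+y$. Hence there are real numbers $c_{il}$ with

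$$S(x_i'+y)=\sum_lc_{il}S(a_l),\qquad S\in\mathcal P_{2N}.$$

Taking $S(a)=g_i(|x-a|^2)$ gives

$$\sum_{i=1}^Kg_i(|x-x_i'-y|^2)=\sum_l\Big(\sum_{i=1}^Kc_{il}g_i\Big)(|x-a_l|^2).$$

The right side has at most $C_0(d)NK^{1-1/d}$ centers, all in $A$. Now let $\varepsilon\to0$. □

The remaining three lemmas prepare the lower bounds. For $u\in\mathbb R^d$, write $\alpha(u):=u_1+iu_2$.

**Lemma 5.** *Let $d\geqslant3$. There is $B=B(d)\geqslant1$ with the following property. For any $u^1,\dots,u^n\in\mathbb S^{d-1}$ there is a measurable set $G\subset SO(d)$ of measure at least $1/2$ such that*

$$\#\{l:\ |\alpha(Ou^l)|\leqslant t\}\leqslant Bnt^2,\qquad O\in G,\ t>0.$$

*Proof.* Give $SO(d)$ a bi-invariant Riemannian metric, and let $m$ be its dimension. The sets $Z_l:=\{O:\alpha(Ou^l)=0\}$ are compact submanifolds of dimension $m-2$, and they are right translates of one another. Let $\sigma$ be the sum of their normalized volume measures. Its total mass is $n$.

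Suppose $|\alpha(Ou^l)|\leqslant t\leqslant1$. A rotation through an angle at most $\pi t/2$ takes $Ou^l$ into $\{\alpha=0\}$, so $\operatorname{dist}(O,Z_l)\leqslant Ct$. The ball of radius $2Ct$ about $O$ therefore contains at least $ct^{m-2}$ of the normalized volume of $Z_l$. Its Haar measure is at most $C't^m$. It follows that

$$\#\{l:\ |\alpha(Ou^l)|\leqslant t\}\leqslant C''t^2\sigma^*(O),$$

where $\sigma^*$ is the Hardy–Littlewood maximal function of $\sigma$. By the weak type $(1,1)$ inequality, $\sigma^*\leqslant C(d)n$ on a set of measure at least $1/2$. The case $t>1$ is trivial. □

The next construction is three-dimensional. It uses the quadratic polynomial that twistor geometry attaches to a point of $\mathbb R^3$ (see Hitchin [7]). The useful feature is that the conditions imposed by different centers can be met by applying commuting operators.

**Lemma 6.** *Let $a_1,\dots,a_n\in\mathbb R^3$ satisfy $\alpha_l:=\alpha(a_l)\neq0$, and put $b_l:=(2|a_l|+1)/|\alpha_l|$. Suppose that, for some $H\geqslant1$,*

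$$\#\{l:\ b_l\geqslant u\}\leqslant Hnu^{-2},\qquad u>0.\tag{2}$$

*For every even $k\geqslant132Hn$ there is a complex polynomial $Q$ of degree at most $k$ on $\mathbb R^3$, depending continuously on the points $a_l$, such that for all $\lambda>0$ and all $l$,*

$$\int_{\mathbb S^2}Q(\lambda\theta)e^{i\lambda a_l\cdot\theta}d\theta=0,\qquad\int_{\mathbb S^2}Q(\lambda\theta)\,d\theta=\lambda^k,\qquad|Q(\lambda\theta)|\leqslant\max\{\lambda,k\}^k\,\Phi_k(\theta).$$

*Here*

$$\Phi_k(\theta):=\frac{k+1}2\Big[\Big(\frac{1+\theta_3}2\Big)^{k/2}+\Big(\frac{1-\theta_3}2\Big)^{k/2}\Big],\qquad\int_{\mathbb S^2}\Phi_k\,d\theta\leqslant2.$$

*Proof.* On polynomials in two variables $y,\zeta$, consider the commuting operators

$$X_l:=\frac\zeta{\alpha_l}\Big(2a_{l,3}+\bar\alpha_l\zeta-i\frac\partial{\partial y}\Big),$$

where $a_{l,3}$ is the third coordinate of $a_l$. Define

$$F:=\prod_{l=1}^n(1-X_l^3)\,y^k.$$

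For each $l$ we have $F=(1-X_l)F_l$, where $F_l:=(1+X_l+X_l^2)\prod_{j\ne l}(1-X_j^3)y^k$. Every monomial of $F$ or $F_l$ has the form $\zeta^my^{k-h}$ with $m+h\leqslant6n$. The only term of $F$ with $m=0$ is $y^k$.

Let $\lambda\neq0$ be real, of either sign. On the sphere $\xi=\lambda\theta$, $\theta\in\mathbb S^2$, substitute

$$\zeta=\frac{\theta_1+i\theta_2}{1+\theta_3},\qquad y=\frac{\lambda(1+\theta_3)}2=\frac\lambda{1+|\zeta|^2}.$$

Then $d\theta=y^2(\pi\lambda^2)^{-1}d^2\zeta$, where $d^2\zeta$ is area measure on $\mathbb C$. Also $y/\lambda$ is uniformly distributed on $[0,1]$. The terms with $m>0$ have mean zero on each circle $|\zeta|=\text{const}$, so

$$\int_{\mathbb S^2}F\,d\theta=\frac{\lambda^k}{k+1}.\tag{3}$$

In these coordinates,

$$a_l\cdot\xi=y(\bar\alpha_l\zeta+\alpha_l\bar\zeta+2a_{l,3})-a_{l,3}\lambda,\qquad\frac{\partial y}{\partial\bar\zeta}=-\frac{\zeta y^2}\lambda,\qquad\frac{\partial(y\bar\zeta)}{\partial\bar\zeta}=\frac{y^2}\lambda.$$

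Therefore

$$\frac\partial{\partial\bar\zeta}\big(e^{ia_l\cdot\xi}F_l\big)=\frac{y^2}\lambda e^{ia_l\cdot\xi}\Big[i(\alpha_l-2a_{l,3}\zeta-\bar\alpha_l\zeta^2)-\zeta\frac\partial{\partial y}\Big]F_l=\frac{i\alpha_ly^2}\lambda e^{ia_l\cdot\xi}F.$$

On the sphere, $F_l=O(|\zeta|^{12n-2k})=O(|\zeta|^{-2})$ as $\zeta\to\infty$. By Stokes' theorem, the left side has integral zero over $\mathbb C$. Thus

$$\int_{\mathbb S^2}Fe^{i\lambda a_l\cdot\theta}d\theta=0.\tag{4}$$

Next we estimate $F$. By (2), the $j$th largest of the numbers $b_l$ is at most $(Hn/j)^{1/2}$. Hence, for $T\geqslant0$,

$$\sum_{l=1}^n\log(1+b_l^3T^3)\leqslant Hn\int_0^1\log(1+T^3v^{-3/2})\,dv\leqslant6Hn\log(1+T^2).\tag{5}$$

To check the last step for $T\leqslant1$, bound the integral by $T^2\int_0^\infty\log(1+w^{-3/2})\,dw=2\pi T^2/\sqrt3$. For $T\geqslant1$, bound it by $\log(1+T^3)+3/2$.

Put $\Lambda:=\max\{1,k/|\lambda|\}$ and $T:=3|\zeta|(1+|\zeta|^2)$. When a product of the operators $X_l$ is applied to $y^k$ and expanded, each derivative contributes a factor of modulus at most $k/|y|$. Moreover,

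$$\frac{|\zeta|}{|\alpha_l|}\Big(2|a_{l,3}|+|\alpha_l||\zeta|+\frac k{|y|}\Big)\leqslant\Lambda b_l|\zeta|(2+|\zeta|+|\zeta|^2)\leqslant\Lambda b_lT.$$

We also have $1+T^2\leqslant(1+9|\zeta|^2)(1+|\zeta|^2)^2\leqslant(1+|\zeta|^2)^{11}$. So (5) yields

$$\begin{aligned}|F|&\leqslant\Lambda^{3n}|y|^k\prod_{l=1}^n(1+b_l^3T^3)\leqslant\Lambda^k|\lambda|^k(1+|\zeta|^2)^{66Hn-k}\\&\leqslant\max\{|\lambda|,k\}^k\Big(\frac{1+\theta_3}2\Big)^{k/2}.\end{aligned}\tag{6}$$

Finally,

$$\zeta^my^{k-h}=\Big(\frac{\xi_1+i\xi_2}2\Big)^m\Big(\frac{\lambda+\xi_3}2\Big)^{k-h-m}.$$

Thus $F=\widetilde F(\xi,\lambda)$ for a polynomial $\widetilde F$ of degree at most $k$. Set

$$Q(\xi):=\frac{k+1}2\big[\widetilde F(\xi,|\xi|)+\widetilde F(\xi,-|\xi|)\big].$$

Only even powers of $|\xi|$ survive, so $Q$ is a polynomial in $\xi$. Since $k$ is even, its three properties follow from (3), (4) and (6), applied with both signs of $\lambda$. □

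Averaging over rotations removes the peaks of $\Phi_k$ and also handles higher dimensions.

**Lemma 7.** *Let $d\geqslant3$, and let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $|a_l|\geqslant\rho>0$. For every even $k\geqslant C(d,\rho)n$ there is a complex polynomial $P$ on $\mathbb R^d$ such that, for all $\lambda>0$ and all $l$,*

$$\int_{\mathbb S^{d-1}}P(\lambda\theta)e^{i\lambda a_l\cdot\theta}d\theta=0,\qquad\int_{\mathbb S^{d-1}}P(\lambda\theta)\,d\theta=\lambda^k,\tag{7}$$

*and*

$$|P(\xi)|\leqslant C(d)\max\{|\xi|,2k\}^k,\qquad\xi\in\mathbb R^d.\tag{8}$$

*Proof.* Let $\Pi$ be the projection onto the first three coordinates. Take $G$ from Lemma 5 with $u^l=a_l/|a_l|$. For $O\in G$, no $\alpha(Ou^l)$ vanishes, and the numbers $b_l$ belonging to the points $\Pi Oa_l$ satisfy

$$b_l\leqslant\frac{2+1/\rho}{|\alpha(Ou^l)|}.$$

So (2) holds with $H=B(2+1/\rho)^2$. Let $Q_O$ be the polynomial given by Lemma 6 for these points, and define

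$$P(\xi):=\frac1{\kappa|G|}\int_GQ_O(\Pi O\xi)\,dO,\qquad\kappa:=\int_{\mathbb S^{d-1}}|\Pi\theta|^kd\theta\geqslant c(d)2^{-k}.$$

The measure $d\theta$ on $\mathbb S^{d-1}$ is a mixture of the uniform measures on the two-dimensional spheres obtained by fixing the last $d-3$ coordinates. For each $O$, change variables from $\theta$ to $O\theta$ and apply Lemma 6 on these spheres. This gives (7).

The majorant in Lemma 6 does not depend on $O$. Enlarging $G$ to $SO(d)$ and using the same decomposition of $d\theta$, we get

$$|P(\xi)|\leqslant\frac4\kappa\int_{\mathbb S^{d-1}}\max\{|\xi||\Pi\theta|,k\}^kd\theta\leqslant4|\xi|^k+\frac{4k^k}\kappa.$$

This proves (8). □

## 3 Main results

We begin with the full Sobolev class. For $1\leqslant p<q\leqslant2$, put

$$s:=r-d\Big(\frac1p-\frac1q\Big),\qquad\gamma:=\frac d{d-1}\Big(\frac1p-\frac1q\Big).$$

**Theorem 1.** *Let $d\geqslant3$, $r\in\mathbb N$, $1\leqslant p<q\leqslant2$ and $s>0$. If $A\subset\mathbb R^d$ has positive Lebesgue measure, then for $n\geqslant2$,*

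$$E(W_p^r,\mathcal R_n(A))_q\leqslant C\begin{cases}n^{-s},&s<\gamma,\\ n^{-s}(\log n)^{1+\gamma},&s=\gamma,\\ n^{-\frac{s+(d-2)\gamma}{d-1}},&s>\gamma,\end{cases}\tag{9}$$

*provided $n\geqslant n_0(d,r)$. If $A$ is any nonempty set whose closure does not contain $\mathbb B^d$, then*

$$E(W_p^r,\mathcal R_n(A))_q\geqslant cn^{-s}.\tag{10}$$

*The positive constants $c$ and $C$ do not depend on $n$. In particular, if $A$ satisfies both hypotheses and $s<\gamma$, then*

$$E(W_p^r,\mathcal R_n(A))_q\sim n^{-r+d(1/p-1/q)},\qquad n\to\infty.$$

For $q=2$, the ridge order (1) is $n^{-s/(d-1)}$, and every line of (9) is smaller by a power of $n$. For example, let $d$ be odd, $p=1$, $q=2$ and $r=(d+1)/2$. Centers in any shell $1<|a|<1+\varepsilon$ give the exact order $n^{-1/2}$, while ridge functions give $n^{-1/(2d-2)}$. We have no matching lower bound for the third line of (9), and we do not know whether the logarithm in the second line is needed.

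The second result concerns individual radial targets and has no smoothness restriction.

**Theorem 2.** *Let $d\geqslant3$, and let $A\subset\mathbb R^d$ be nonempty with $\rho:=\operatorname{dist}(0,A)>0$. There are $c=c(d)>0$ and an integer $C_1=C_1(d,\rho)$ such that, for every $n\geqslant1$ and every radial $f\in L^2(\mathbb B^d)$,*

$$cE(f,\mathcal P_{C_1n})_2\leqslant E(f,\mathcal R_n(A))_2.\tag{11}$$

*If $A$ also has positive measure, or more generally meets some line through the origin in an infinite set, then*

$$E(f,\mathcal R_n(A))_2\leqslant E(f,\mathcal P_{n-1})_2.\tag{12}$$

The condition $\rho>0$ is necessary, since otherwise $E(f,\mathcal R_1(A))_2=0$ for every radial $f$. Theorem 2 and Lemma 1 give the following exact order.

**Corollary 1.** *Let $d\geqslant3$, $1\leqslant p\leqslant\infty$, $r\in\mathbb N$ and $r>d(1/p-1/2)$. If $A$ has positive measure and $\operatorname{dist}(0,A)>0$, then*

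$$E(W_p^{*,r},\mathcal R_n(A))_2\sim n^{-r+d(1/p-1/2)_+},\qquad n\to\infty.$$

The last result shows that (11) does not extend to the plane, even for centers on the unit circle.

**Theorem 3.** *Let $d=2$. For every $M\in\mathbb N$ and $\varepsilon>0$, there are arbitrarily large $n$ and radial functions $f\in L^2(\mathbb B^2)$, depending on $n$, such that*

$$E(f,\mathcal R_n(\mathbb S^1))_2<\varepsilon E(f,\mathcal P_{Mn})_2.$$

Thus the lower bound in [10, Theorem 2] fails for $d=2$. The argument following formula (4) of that paper imposes one linear condition per center on a test polynomial, and this does not ensure orthogonality to all profiles. We do not decide whether that lower bound holds on the sphere for $d\geqslant3$. Nor does Theorem 3 refute the class estimates of [10, Theorem 1].

## 4 Proofs of the main results

*Proof of Theorem 2.* Let $R\in\mathcal R_n(A)$ have centers $a_1,\dots,a_n$. Take the least even $k$ allowed by Lemma 7, together with the corresponding polynomial $P$. Let $h$ be $f$ minus its orthogonal projection onto $\mathcal P_{6k-1}$ in $L^2(\mathbb B^d)$. The projection commutes with orthogonal transformations, so $h$ is radial. Extend $f$ and $h$ by zero outside the ball.

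By Newton's theorem, a radial function supported in $\overline{\mathbb B^d}$ with integral zero has a radial Newtonian potential supported in $\overline{\mathbb B^d}$. If the function is orthogonal to $\mathcal P_m$, then its potential is orthogonal to $\Delta\mathcal P_m=\mathcal P_{m-2}$. Applying this $k/2$ times, we obtain $h=(-\Delta)^{k/2}v$ with $v$ supported in $\overline{\mathbb B^d}$.

The distribution $\mu:=P(-i\nabla)v$ is therefore supported in $\overline{\mathbb B^d}$, and

$$\hat\mu(\xi)=P(\xi)|\xi|^{-k}\hat h(\xi).$$

For $|\xi|\geqslant2k$, (8) gives $|\hat\mu(\xi)|\leqslant C(d)|\hat h(\xi)|$. The vanishing moments of $h$ and Taylor's formula give $|\hat h(\xi)|\leqslant\|h\|_1|\xi|^{6k}/(6k)!$. Hence, for $|\xi|\leqslant2k$,

$$|\hat\mu(\xi)|\leqslant C(d)\frac{(2k)^{6k}}{(6k)!}\|h\|_1\leqslant C(d)(e/3)^{6k}\|h\|_2.$$

Since $k^{d/2}(e/3)^{6k}$ is bounded in $k$, Plancherel's theorem shows that $\mu\in L^2$ and

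$$\|\mu\|_2\leqslant C(d)\|h\|_2.$$

For every real radial $g\in L^2(\mathbb R^d)$ and every $a\in\mathbb R^d$,

$$\int\mu(x)g(x-a)\,dx=(2\pi)^{-d}\int P(\xi)|\xi|^{-k}\hat h(\xi)\hat g(\xi)e^{ia\cdot\xi}d\xi.$$

Both $\hat h$ and $\hat g$ are radial, so we may apply (7) in polar coordinates. For $a=a_l$ the integral vanishes. The profiles of $R$ can be cut off without changing $R$ on the ball, and therefore $\int\mu R=0$. For $a=0$ and $g=f$, the integral equals $\int hf=\|h\|_2^2$. Consequently,

$$\|h\|_2^2=\int_{\mathbb B^d}\mu\,(f-R)\,dx\leqslant C(d)\|h\|_2\|f-R\|_2.$$

Since $\|h\|_2=E(f,\mathcal P_{6k-1})_2$ and $6k\leqslant C_1(d,\rho)n$, this proves (11).

We turn to (12). By integration in polar coordinates, a set of positive measure meets some line through the origin in an infinite set. Choose distinct points $t_1\omega,\dots,t_n\omega\in A$ on such a line. The projection of $f$ onto $\mathcal P_{n-1}$ is radial, so it equals $g(|x|^2)$ for a polynomial $g$ with $2\deg g\leqslant n-1$. For fixed $x$, the function $t\mapsto g(|x-t\omega|^2)$ is a polynomial of degree at most $n-1$. Lagrange's formula at $t=0$ gives

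$$g(|x|^2)=\sum_{l=1}^n\Big(\prod_{j\neq l}\frac{t_j}{t_j-t_l}\Big)g(|x-t_l\omega|^2)\in\mathcal R_n(A).$$

This proves (12). □

*Proof of Theorem 1.* We first prove (10) by testing on a rescaled radial bump. For ridge functions, a similar localization of the comparison theorem appears in [15].

Choose a ball $B(x_0,2\tau)\subset\mathbb B^d$ disjoint from $A$, and put $A':=(A-x_0)/\tau$. Then $\operatorname{dist}(0,A')\geqslant2$. Fix a nonzero smooth radial function $\psi\geqslant0$ supported in $\frac12\mathbb B^d$, and set

$$\psi_N(x):=\psi(Nx),\qquad u_N(x):=N^d(\psi_N*\psi_N)(x)=(\psi*\psi)(Nx).$$

The orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$. Expanding on the cube inscribed in $\mathbb B^d$, we get

$$|S(x)|\leqslant Cm^{d/2}\|S\|_2,\qquad S\in\mathcal P_m,\quad|x|\leqslant\frac1{2\sqrt d}.$$

For $N\geqslant2\sqrt d$, the projection of $u_N$ onto $\mathcal P_m$ therefore has norm at most $Cm^{d/2}\|u_N\|_1\leqslant C(m/N)^{d/2}\|u_N\|_2$. Take $m=C_1n$, with $C_1$ from Theorem 2 for $A'$, and let $N$ be a sufficiently large constant multiple of $m$. Theorem 2 then gives

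$$E(u_N,\mathcal R_n(A'))_2\geqslant cN^{-d/2}.$$

Convolution with the radial function $N^d\psi_N$ maps $\mathcal R_n(A')$ into itself. Since $q\leqslant2$, Young's inequality yields, for every $R\in\mathcal R_n(A')$,

$$cN^{-d/2}\leqslant\|N^d\psi_N*(\psi_N-R)\|_2\leqslant CN^{d(1/q-1/2)}\|\psi_N-R\|_{L^q(2\mathbb B^d)}.$$

A fixed positive multiple of $N^{d/p-r}\psi_N((x-x_0)/\tau)$ belongs to $W_p^r$. By the last inequality, its distance in $L^q$ from $\mathcal R_n(A)$ is at least $cN^{d/p-r-d/q}\geqslant c'n^{-s}$. This proves (10).

Now we prove (9). We combine Lemma 4 with the standard multilevel scheme of nonlinear approximation [3]. The facts on band-limited functions used below can be found in [14].

Let $f\in W_p^r$. After subtracting a polynomial of degree less than $r$, we may extend $f$ to $\mathbb R^d$ with full Sobolev norm at most $C$. Fix a real radial Schwartz function $\varphi$ with $\hat\varphi=1$ for $|\xi|\leqslant1$ and $\hat\varphi=0$ for $|\xi|\geqslant2$. Define

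$$\widehat{S_jf}(\xi):=\hat\varphi(2^{1-j}\xi)\hat f(\xi),\qquad f_j:=S_jf-S_{j-1}f.$$

For $j\geqslant1$, the spectrum of $f_j$ lies in $|\xi|\leqslant2^j$, and $\|f_j\|_{L^p(\mathbb R^d)}\leqslant C2^{-jr}$. The sampling theorem and the Plancherel–Pólya inequality give

$$f_j(x)=\sum_{\nu\in\mathbb Z^d}c_{j\nu}\varphi(2^jx-\nu),\qquad\|(c_{j\nu})_\nu\|_{\ell^p}\leqslant C2^{j(d/p-r)}.$$

Keep the $K\geqslant0$ terms whose coefficients are largest in modulus. The other coefficients have $\ell^q$ norm at most $(K+1)^{1/q-1/p}\|(c_{j\nu})_\nu\|_{\ell^p}$. The $L^q$ norm of the corresponding sum is at most $C2^{-jd/q}$ times this quantity, hence at most

$$C2^{-js}(K+1)^{1/q-1/p}.\tag{13}$$

Among the retained terms, discard those with $|2^{-j}\nu|>2$. Since $|c_{j\nu}|\leqslant C2^{jd}$ and $\varphi$ decays rapidly, the resulting error on $\mathbb B^d$ is at most $C_L2^{-jL}$ for every $L>0$.

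At most $C2^{jd}$ terms remain, and their arguments $z=2^jx-\nu$ satisfy $|z|\leqslant3\cdot2^j$ on the ball. In each of them, replace $\varphi(z)$ by its Taylor polynomial of degree $2N$ at the origin, where $N=20\cdot2^j$. This is a polynomial of degree at most $N$ in $|z|^2$. By Bernstein's inequality, the remainder is at most

$$C\frac{(2|z|)^{2N+1}}{(2N+1)!}\leqslant C2^{-2N}.$$

This replacement also costs at most $C_L2^{-jL}$ in total.

The resulting function is a sum of at most $K$ radial functions with polynomial profiles of degree at most $N$. Given an integer $m\geqslant0$, choose $K=\lfloor(m/(C_0N))^{d/(d-1)}\rfloor$. By Lemma 4, this sum belongs to the closure of $\mathcal R_m(A)$. Together with (13), this gives

$$E(f_j,\mathcal R_m(A))_q\leqslant C2^{-js}\min\Big\{1,\Big(\frac{2^j}{m+1}\Big)^\gamma\Big\}+C_L2^{-jL}.\tag{14}$$

For $n\geqslant n_0(d,r)$, Lemma 2 lets us choose $j_0\geqslant1$ such that $2^{j_0}\sim n^{1/(d-1)}$, $2^{j_0}\geqslant r$ and

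$$\mathcal P_{6\cdot2^{j_0}}\subset\mathcal R_{\lfloor n/2\rfloor}(A).$$

The function $S_{j_0}f$ is bounded on $\mathbb R^d$ by $C2^{j_0d}$, and its spectrum lies in $|\xi|\leqslant2^{j_0}$. As above, its Taylor polynomial of degree $6\cdot2^{j_0}$ approximates it on the ball within $C_L2^{-j_0L}$. The polynomial subtracted at the start is absorbed into this Taylor polynomial.

By (13) with $K=0$, the series $f=S_{j_0}f+\sum_{j>j_0}f_j$ converges in $L^q$. Put $j_1:=\lceil\log_2n\rceil$. The terms with $j>j_1$ have total norm at most $Cn^{-s}$. For $j_0<j\leqslant j_1$, apply (14) with $m=\lfloor w_jn/2\rfloor$, where the weights $w_j>0$ have sum at most $1$. At most $n$ centers are used altogether. Taking $L=(d-1)s$, we obtain

$$E(f,\mathcal R_n(A))_q\leqslant Cn^{-s}+Cn^{-\gamma}\sum_{j_0<j\leqslant j_1}2^{j(\gamma-s)}w_j^{-\gamma}.\tag{15}$$

It remains to choose the weights. Put $\eta:=|s-\gamma|/(2\gamma)$.

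If $s<\gamma$, take $w_j=c2^{-\eta(j_1-j)}$. The last term of (15) is at most $Cn^{-\gamma}2^{j_1(\gamma-s)}\leqslant Cn^{-s}$.

If $s=\gamma$, take $w_j=1/j_1$. That term is at most $Cn^{-s}(\log n)^{1+\gamma}$.

If $s>\gamma$, take $w_j=c2^{-\eta(j-j_0)}$. That term is at most

$$Cn^{-\gamma}2^{-j_0(s-\gamma)}\leqslant Cn^{-\frac{s+(d-2)\gamma}{d-1}},$$

and this bound also dominates $n^{-s}$. The three cases give (9). □

*Proof of Theorem 3.* We use classical formulas for the Bessel functions $J_m$ from [16, §§7.21, 8.41, 8.7 and 11.2]. Let $L:=100M$. For $L<\tau<L+1$, put

$$\omega_j(\tau):=\sqrt{\tau^2-j^2}-j\arccos(j/\tau),\qquad0\leqslant j\leqslant L.$$

The derivatives $\omega_j'(\tau)=\sqrt{\tau^2-j^2}/\tau$ are linearly independent, because $\omega_0'=1$ and the others have distinct branch points. So every nontrivial rational combination of $\pi,\omega_0,\dots,\omega_L$ is a nonzero analytic function, and it has at most countably many zeros. We may therefore fix $\tau$ such that these $L+2$ numbers are rationally independent.

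By Kronecker's theorem, there is a sequence of integers $n\to\infty$ along which

$$n\omega_0\to\frac\pi4,\qquad n\omega_j\to\frac{3\pi}4\quad(1\leqslant j\leqslant L)\pmod{2\pi}.$$

All limits below are taken along this sequence, with $\lambda:=\tau n$. The formulas of Hankel and Debye state that

$$J_{jn}(\lambda)=\Big(\frac2{\pi n\sqrt{\tau^2-j^2}}\Big)^{1/2}\Big[\cos\Big(n\omega_j-\frac\pi4\Big)+o(1)\Big],\qquad0\leqslant j\leqslant L.$$

For $j>L$, Kapteyn's inequality gives $|J_{jn}(\lambda)|\leqslant\vartheta^{jn}$, where $\vartheta<1$ depends only on $\tau$. It follows that

$$\sum_{j\geqslant1}|J_{jn}(\lambda)|=o(|J_0(\lambda)|).\tag{16}$$

Let $f(x):=J_0(\lambda|x|)$, and let $a_1,\dots,a_n\in\mathbb S^1$ be the $n$th roots of unity. The function

$$R(x):=\frac1{nJ_0(\lambda)}\sum_{l=1}^nJ_0(\lambda|x-a_l|)$$

belongs to $\mathcal R_n(\mathbb S^1)$. By Neumann's addition formula,

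$$R(x)-f(x)=2\sum_{j\geqslant1}\frac{J_{jn}(\lambda)}{J_0(\lambda)}J_{jn}(\lambda|x|)\cos(jn\arg x).$$

For $m\geqslant1$, the recurrence relations give

$$\int_0^\lambda t\big(J_{m-1}(t)^2-J_{m+1}(t)^2\big)dt=2mJ_m(\lambda)^2\geqslant0.$$

So every norm $\|J_m(\lambda|\cdot|)\|_2$ is at most the larger of those for $m=0$ and $m=1$, which is $O(\lambda^{-1/2})$. By (16),

$$E(f,\mathcal R_n(\mathbb S^1))_2=o(\lambda^{-1/2}).\tag{17}$$

On the other hand, uniformly for $t\in[1/2,1]$,

$$J_0(\lambda t)=\Big(\frac2{\pi\lambda t}\Big)^{1/2}\big[\cos(\lambda t-\pi/4)+o(1)\big].$$

The interval $[1/2,1]$ contains $\lfloor\lambda/(4\pi)\rfloor$ disjoint open intervals of length $2\pi/\lambda$. Within each of them, $J_0(\lambda t)\geqslant c\lambda^{-1/2}$ on a set of length at least $c/\lambda$, and $J_0(\lambda t)\leqslant-c\lambda^{-1/2}$ on another such set.

Let $S\in\mathcal P_{Mn}$ and $\theta\in\mathbb S^1$. The polynomial $t\mapsto S(t\theta)$ changes sign in at most $Mn\leqslant\lambda/100$ of these intervals. Each of the other intervals contributes at least $c\lambda^{-2}$ to $\int_0^1|f(t\theta)-S(t\theta)|^2\,t\,dt$. Summing over these intervals and integrating in $\theta$, we get

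$$E(f,\mathcal P_{Mn})_2\geqslant c\lambda^{-1/2}.$$

Comparison with (17) proves the theorem. □

## References

1. Agranovsky M L, Quinto E T. Injectivity sets for the Radon transform over circles and complete systems of radial functions. J Funct Anal, 1996, 139: 383–414
2. Buhmann M D. Radial basis functions. Acta Numer, 2000, 9: 1–38
3. DeVore R A. Nonlinear approximation. Acta Numer, 1998, 7: 51–150
4. Geuchen P, Salanevich P, Schavemaker O, Voigtlaender F. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453
5. Guth L. Polynomial Methods in Combinatorics. Providence: Amer Math Soc, 2016
6. Hartshorne R. Algebraic Geometry. New York: Springer, 1977
7. Hitchin N J. Monopoles and geodesics. Comm Math Phys, 1982, 83: 579–602
8. Konovalov V N, Leviatan D, Maiorov V E. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. J Approx Theory, 2008, 152: 20–51
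9. Konovalov V N, Leviatan D, Maiorov V E. Approximation of Sobolev classes by polynomials and ridge functions. J Approx Theory, 2009, 159: 97–108
10. Lin S B, Cao F L, Xu Z B. The essential rate of approximation for radial function manifold. Sci China Math, 2011, 54: 1985–1994
11. Maiorov V E. On best approximation by ridge functions. J Approx Theory, 1999, 99: 68–94
12. Maiorov V E. On best approximation of classes by radial functions. J Approx Theory, 2003, 120: 36–70
13. Oskolkov K I. Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. Proc Steklov Inst Math, 1997, 219: 265–280
14. Triebel H. Theory of Function Spaces. Basel: Birkhäuser, 1983
15. Wang Y. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418
16. Watson G N. A Treatise on the Theory of Bessel Functions, 2nd ed. Cambridge: Cambridge Univ Press, 1944
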